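# Bayesian Optimization Meets Multilevel Stopping: Upper and Lower Regret Bounds in Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping is added to *Bayesian optimization* (BO) to save training epochs. Yet the regret bound of BO-BOS (Dai et al., 2019) vanishes only if almost every run is trained for all $N$ epochs. This paper bounds the simple regret in terms of the total number $\Lambda$ of epochs. We assume a finite domain, Gaussian noise of known covariance, and a *Gaussian process* (GP) prior on the final performance only. The shortfall of each learning curve from its final value must lie in a known bounded convex set and is otherwise arbitrary. Above a minimal budget and up to logarithmic factors, a new algorithm attains the GP-UCB bound with $N\sigma^2$ (run length times noise variance) replaced by an explicit quantity $W$. For several natural curve classes and budget ranges, $W$ is smaller by a factor polynomial in $N$. For priors of rank $m$, the regret is $\tilde O(\sqrt{mW/\Lambda})$. For every such convex set and $\log^3\Lambda\lesssim m\le\Lambda$, we prove that no adaptive algorithm does better in the worst case, up to logarithmic factors in the regret and the budget.

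## 1. Introduction

Tuning the hyperparameters of a *machine learning* model is expensive because each trial requires a training run. BO reduces the number of trials by sharing information across hyperparameter settings through a GP. After $T$ trials, the GP-UCB algorithm has simple regret $\tilde O(\sqrt{\gamma_T/T})$, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010). Training is iterative, so a trial can also be made cheaper by stopping it early. The relevant resource is then the number of epochs.

Dai et al. (2019) combined GP-UCB with *Bayesian optimal stopping* (BOS) and proved a regret bound for the resulting BO-BOS algorithm. Their bound adds two penalties to that of GP-UCB, one of which is proportional to the fraction of early-stopped runs. It shows that early stopping need not prevent convergence, but it does not show that epochs are saved.

Several other approaches use partial training. Freeze-thaw BO (Swersky et al., 2014) has no regret guarantee. Multi-fidelity BO (Kandasamy et al., 2016; 2017) has guarantees, but needs a correct GP model of the cheap evaluations. Chen et al. (2026) run BO on predicted final values and treat the prediction error as sub-Gaussian observation noise, which excludes persistent bias. Hyperband (Li et al., 2017) tolerates bias but shares no information across settings. Multi-fidelity tree search (Sen et al., 2018; Fiegel et al., 2020) also tolerates bias, with rates governed by a partition of the domain rather than a kernel. Randomized audits have been used to correct biased proxies in finite-armed selection (Ao et al., 2026). In linear and kernel models, an uncorrected bias can be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020; Bogunovic & Krause, 2021). For complete runs and smooth kernels, Scarlett (2018) and Iwazaki (2025) remove the polynomial growth of $\gamma_T$ from the regret. To our knowledge, none of these works determines the regret achievable with a given number of epochs for a general class of noisy learning curves under a GP prior.

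This paper proposes *BO with multilevel stopping* (BO-MLS) and proves a regret bound in epochs that has neither penalty of the BO-BOS bound (Sections 3 and 4). Up to logarithmic factors, it matches the GP-UCB guarantee for $T$ complete runs using $TW/\sigma^2$ epochs instead of $TN$. The result needs known Gaussian noise and a known bounded convex class of curves, but no probabilistic model of those curves. For every such class and for priors of at least polylogarithmic rank, a lower bound shows that $W$ is the right worst-case quantity, even against algorithms that pause and resume runs adaptively. Section 5 computes $W$ in examples and extends the saving to the smooth setting of Scarlett and Iwazaki.

The proofs build on several known ideas:

- affine estimation through a modulus of continuity (Donoho, 1994);
- multilevel and randomized telescoping estimators (Giles, 2008; Rhee & Glynn, 2015; Beatson & Adams, 2019);
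- robust importance-weighted regression (Camilleri et al., 2021);
- maximum-variance and exchange designs (Vakili et al., 2021; Madan et al., 2019);
- harmonic budget schedules (Audibert et al., 2010; Li et al., 2017);
- nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020).

Our contribution is the characterization through $W$. This includes a lower bound that hides the optimum at every intermediate budget scale while keeping the prior exactly Gaussian.

## 2. Background and Notations

### 2.1. BO with an Epoch Budget

Let $\mathcal X$ be a finite set of hyperparameter settings. Let $f(x,n)$ be the performance of $x$ after $n\in\{1,\dots,N\}$ epochs, and write $g(x)\triangleq f(x,N)$. A *run* at $x$ reveals, one coordinate per epoch, the vector
$$\mathbf y=f(x,\cdot)+\Gamma\boldsymbol\xi .$$
Here $\boldsymbol\xi\sim\mathcal N(0,I_N)$ is drawn afresh for each run, and $\Gamma$ is a known invertible lower-triangular matrix. The final observation has noise variance $\sigma^2\triangleq\sum_n\Gamma_{Nn}^2$. The model of Dai et al. (2019) is $\Gamma=\sigma I$, and other choices allow the noise to be correlated along a run. Observing $n$ epochs is equivalent to observing the first $n$ coordinates of $\Gamma^{-1}\mathbf y$, which we call the *innovations*. Their noise terms are independent standard Gaussians.

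An algorithm may start, pause, resume and abandon runs adaptively, using at most $\Lambda$ epochs in total. Its *simple regret* is
$$S_\Lambda\triangleq\max_x g(x)-\max\{f(x,n):\text{some run at }x\text{ reached epoch }n\}.$$
We write $\ell\triangleq\log_2\Lambda$. Other logarithms are natural unless a base is shown. Let $\gamma_T$ be the maximum information gain about $g$ from $T$ observations of $g$ with noise variance $\sigma^2$, with repetitions allowed.

### 2.2. The Guarantee of BO-BOS

Dai et al. (2019) model all of $f$ by a GP. They also assume that $f$ is $[0,1]$-valued, nondecreasing in $n$, and Lipschitz with high probability. With BOS solved exactly, their Theorem 1 bounds the regret after $T$ runs by
$$\kappa\sqrt{\frac{C_1\beta_T\gamma_T'}{T}}+\frac1T\sum_{t=1}^T\eta_t+NL\,\frac{\tau_T}{T}.\tag{1}$$
Here $\kappa\ge1$, $C_1\ge8\sigma^2$, $\beta_T$ is logarithmic, and $\gamma'_T\ge\gamma_T$ is the information gain about $f$. Further, $\eta_t$ bounds the probability of a wrong stop, $L$ is the Lipschitz bound, and $\tau_T$ counts the early-stopped runs.

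The last term vanishes only if $\tau_T=o(T)$, in which case $\Lambda=(1-o(1))NT$. Measured in epochs, (1) is then at least of order
$$\sqrt{\beta_T\gamma_T\,N\sigma^2/\Lambda}.\tag{2}$$

## 3. BO-MLS Algorithm

We work under the following assumption.

**Assumption 1.** (a) $g$ is a centered GP with a known nonzero kernel $k$. (b) There is a known nonempty closed convex set $\mathcal H\subseteq\{h\in[0,1]^N:h(N)=0\}$ that contains the shortfall $g(x)\mathbf 1-f(x,\cdot)$ of every $x$.

Convexity refers to the set $\mathcal H$ and not to the shape of a curve. Monotonicity, Lipschitz bounds, decay envelopes and their intersections all define convex sets. In particular, the hypotheses of Dai et al. imply Assumption 1. The shortfalls may depend on $g$ in any way, and they need not vary smoothly with $x$.

### 3.1. Algorithm Description

BO-MLS trains a small set of representative settings. A *$(q,s)$-design* consists of points $x_1,\dots,x_q\in\mathcal X$, not necessarily distinct, and deterministic weights $w(x)\in\mathbb R^q$ such that, for all $x$,
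$$\|w(x)\|_2\le1,\qquad \operatorname{Var}\Big(g(x)-\sum_iw_i(x)g(x_i)\Big)\le s^2 .$$

**Lemma 1.** (a) If $q=\lceil3\gamma_T\rceil\le T$, a $(q,\sigma\sqrt{2q/T})$-design exists. (b) If $k$ has rank at most $m$, a $(2m,0)$-design exists.

The proof is in Appendix A. The algorithm calls a subroutine $\mathrm{Est}(x,B)$, which estimates $g(x)$ from about $B$ fresh epochs (Section 3.2). Every design point first receives a cheap and possibly biased estimate. The bias is then corrected by increasingly expensive estimates at fewer and fewer randomly chosen points.

---

**Algorithm 1** BO-MLS (input: a $(q,s)$-design and positive integers $B,\beta$)

1. Set $J=\max\{0,\lfloor\log_2(q/\beta)\rfloor\}$ and $B_j=2^jB$.
2. Call $\mathrm{Est}(x_i,B)$ once for each $i$. Set $\hat g_0(x)=\sum_iw_i(x)\,\mathrm{Est}(x_i,B)$.
3. For $j=1,\dots,J$, draw $\beta$ groups of $\nu_j=\lceil q/(2^j\beta)\rceil$ independent samples. A sample is a uniform index $i\in\{1,\dots,q\}$ together with a fresh difference $Z=\mathrm{Est}(x_i,B_j)-\mathrm{Est}(x_i,B_{j-1})$. For each $x$, let $\hat g_j(x)$ be the median of the $\beta$ group averages of $q\,w_i(x)Z$.
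4. Train a maximizer $\hat x$ of $\hat g=\sum_{j=0}^J\hat g_j$ for all $N$ epochs.

---

The same samples serve all $x\in\mathcal X$.

### 3.2. Estimation from Early-Stopped Runs

With $B$ epochs, no strategy can observe epoch $n$ more than $\lfloor B/n\rfloor$ times. For integers $B\ge1$, we therefore define
$$\|u\|_B^2\triangleq\sum_{n=1}^N\Big\lfloor\frac Bn\Big\rfloor(\Gamma^{-1}u)_n^2,\qquad
\omega(B)\triangleq\max\big\{t:\ \|t\mathbf 1-h+h'\|_B\le1\text{ for some }h,h'\in\mathcal H\big\}.\tag{3}$$
Thus $\omega(B)$ is the largest gap between the final values of two admissible curves that $B$ epochs cannot reliably distinguish. The maximum exists by compactness, and $\omega$ is positive and nonincreasing.

The subroutine $\mathrm{Est}(x,B)$ starts $B$ runs at $x$ and stops the $i$-th after $\min\{N,\lfloor B/i\rfloor\}$ epochs. It observes epoch $n$ exactly $\lfloor B/n\rfloor$ times and costs at most $B(1+\log N)$ epochs. It returns the following estimate, which is constructed in Appendix B.

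**Lemma 2.** There is an affine function of these observations which, given any $f$ satisfying Assumption 1b, estimates $g(x)$ with absolute bias at most $\omega(B)/2$ and root-mean-square error at most $\omega(B)$.

## 4. Theoretical Analysis

The regret is governed by the largest product of cost and squared error over a window of budgets:
$$W(b_1,b_2)\triangleq\max\{b\,\omega(b)^2:\ b\in\mathbb N,\ b_1\le b\le b_2\}.$$
For $u=t\mathbf 1-h+h'$, we have $t=u_N=\sum_n\Gamma_{Nn}(\Gamma^{-1}u)_n$. If $b\ge N$, then $\lfloor b/n\rfloor\ge b/(2n)$ for all $n$, so the Cauchy–Schwarz inequality gives
$$b\,\omega(b)^2\le2\sum_nn\,\Gamma_{Nn}^2\le2N\sigma^2\qquad(b\ge N).\tag{4}$$

**Theorem 1.** Suppose that Assumption 1 holds, and fix a $(q,s)$-design. Let $\delta\in(0,1)$ and $\Lambda\ge\max\{2N,8\ell^2q\}$. Run BO-MLS with
$$\beta=\lceil2\log(|\mathcal X|\Lambda/\delta)\rceil,\qquad B=\lfloor\Lambda/(8\ell^2q)\rfloor .$$
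It uses at most $\Lambda$ epochs and, with probability at least $1-\delta$,
$$S_\Lambda\le\max_xg(x)-g(\hat x)\le2\sqrt\beta\,s+88\,\ell^2\sqrt{\frac{\beta q\,W(B,\Lambda)}{\Lambda}}.$$
In particular, for any $T$ with $q=\lceil3\gamma_T\rceil\le T$, the design of Lemma 1a gives
$$S_\Lambda\le\sqrt{\beta\lceil3\gamma_T\rceil}\left(\frac{3\sigma}{\sqrt T}+88\,\ell^2\sqrt{\frac{W(B,\Lambda)}{\Lambda}}\right).\tag{5}$$

To compare (5) with (1), take $\Lambda=NT$ with $\gamma_T\ge1$ and $T\ge8\ell^2q$. Then $B\ge N$. By (4), the bound (5) is within logarithmic factors of (2) for every $\mathcal H$, and the two penalties in (1) are absent. More generally, (5) reaches the level $\tilde O(\sigma\sqrt{\gamma_T/T})$ at any admissible budget with $\Lambda\ge T\,W(B,\Lambda)/\sigma^2$. The ratio $W/\sigma^2$ therefore takes the place of the run length $N$.

The next theorem shows that $W$ cannot be replaced by a substantially smaller quantity.

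**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Fix any $\Gamma$ and $\mathcal H$ as above, and integers $\Lambda\ge2$ and $m\ge C\ell^3$. Let
$$R\triangleq\min\left\{1,\sqrt{\frac{m\,W(C\ell^3\Lambda/m,\ \Lambda)}{\Lambda}}\right\}.$$
There is a law of $f$ satisfying Assumption 1, with $|\mathcal X|\le16\Lambda$, $\operatorname{rank}k\le m$ and $k(x,x)\le1$, under which every algorithm using at most $\Lambda$ epochs has
$$\Pr\big(S_\Lambda\ge c\,\ell^{-3/2}R\big)\ge10^{-3}.$$
This holds even if the algorithm knows the law of $f$.

**Corollary 1.** In Theorem 2, suppose also that $\Lambda\ge\max\{2N,m\}$. Consider any law satisfying Assumption 1 with $\operatorname{rank}k\le m$ and $k(x,x)\le1$. With $O(\ell^5\Lambda)$ epochs, BO-MLS has regret $O\big(\ell^2\sqrt{\log(|\mathcal X|\Lambda/\delta)}\,R\big)$ with probability at least $1-\delta$.

The proofs are in Appendix C. In this range of $m$, and up to logarithmic factors in the regret and the budget, the minimax regret is the smaller of $1$ and
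$$\max_{\Lambda/m\le b\le\Lambda}\sqrt{mb/\Lambda}\;\omega(b).$$
At $b=\Lambda/m$, this expression is the error obtained by giving each of $m$ directions an equal share of the budget. At $b=\Lambda$, it is an error too small to detect with the whole budget, amplified by $\sqrt m$. Every intermediate scale gives a further obstruction, and BO-MLS assigns one level to each scale.

The run lengths of BO-MLS do not depend on the observations. Hence data-dependent stopping, including BOS, can improve this worst-case rate only by logarithmic factors in the regret and the budget.

The runs in steps 2 and 3 also do not depend on $\mathcal H$. Several candidate classes can therefore be fitted to the same data, at the price of one extra complete run each. Theorem 1 then applies to any fixed candidate that is correct.

## 5. Examples and Discussion

### 5.1. Explicit Rates

**Proposition 1.** Let $N\ge2$, $\Lambda\ge2N$, $1\le B\le\Lambda$ and $a>0$. The table gives $W(B,\Lambda)$ up to constants and a factor $1+\log N$. In rows 1–4, $\Gamma=\sigma I$, and $\mathcal H$ consists of all nonincreasing shortfalls obeying the stated constraint. The constants depend only on $a$ and, in rows 1–3, on $\sigma$.

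| | Curves and noise | Range | $W(B,\Lambda)$ |
|---|---|---|---|
| 1 | No further constraint | $B\ge N$ | $N$ |
| 2 | $h(n)-h(n+1)\le1/N$ | $B\ge N$ | $\min\{N,\Lambda^{1/3}\}$ |
| 3 | $h(n)\le n^{-a}$ | any $B$ | $\min\{N,\,1+\Lambda N^{-2a}\}$ |
| 4 | $h(n)\le n^{-a}$ and $\sigma\le N^{-a}$ | $B<N$ | $\max\{B^{1-2a},N^{1-2a}\}$ |
| 5 | Any $\mathcal H$, with $\Gamma_{nj}=1/j$ for $j\le n$ | $B\ge N$ | $1$ |

The proof is in Appendix D. The following comparisons ignore logarithmic factors.

Row 1 shows that monotonicity alone saves nothing in the worst case. Row 2 combines the two shape assumptions of Dai et al., with a Lipschitz constant of order $1/N$. There, the factor $\sqrt{N/\Lambda}$ in (2) improves to $\Lambda^{-1/3}$ for $\Lambda\le N^3$.

In row 3, the saving is a full factor of $N$ while $\Lambda\le N^{2a}$. Row 4 shows a transition at $a=1/2$. For rank $m$, the rate is $(m/\Lambda)^a$ when $a\ge1/2$ and $N^{1/2-a}\sqrt{m/\Lambda}$ when $a<1/2$.

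Row 5 models noise that accumulates under a decaying step size. Here $\sigma^2\in[1,2]$, and the saving of a factor $N$ persists for arbitrarily large budgets.

### 5.2. Smooth Objectives

The bounds of Scarlett (2018) and Iwazaki (2025) exploit quadratic growth near the maximizer. In epochs, they give regret $\tilde O(\sqrt{N/\Lambda})$. In this setting, Lemma 2 can be combined with a standard zooming argument, as in tree search, to replace $\sqrt{N/\Lambda}$ by $\omega$.

**Proposition 2.** Let $\mathcal X=[0,1]^d$ and suppose that Assumption 1b holds. Suppose that $g\in C^2$, that $|\partial^2g/\partial x_i^2|\le A_1$ for all $i$, and that $g(x^*)-g(x)\ge A_0\|x-x^*\|_2^2$ for all $x$, where $A_0>0$. Let $G\ge2\sqrt{dA_1/A_0}$ be a positive integer, $\Lambda\ge2N$, and $B=\lfloor\Lambda/(6\ell^2(G+1)^d)\rfloor\ge1$. There is an algorithm for which, with probability at least $1-\delta$,
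$$S_\Lambda\le4\big(1+\sqrt{2\log(\Lambda/\delta)}\big)\,\omega(B)+A_0/\Lambda^2 .$$

The proof is in Appendix D. The choice $G=\lceil\ell\rceil$ needs no knowledge of $A_0$ or $A_1$ and is valid for all large $\Lambda$.

## 6. Conclusion

Under Assumption 1, the cost $N\sigma^2$ in the guarantees of GP-UCB and BO-BOS can be replaced by $W$. For priors of at least polylogarithmic rank, this is nearly optimal in the worst case. The upper bound concerns a new algorithm and is not a sharper analysis of BO-BOS itself. The lower bound uses a specially chosen kernel and curves that are not jointly Gaussian, so a particular kernel or a correct joint GP model may permit faster rates. We have not optimized the logarithmic factors or tested the algorithm empirically.

## References

- Ao, R., Chen, H., Gao, S., Li, H., and Simchi-Levi, D. Designing service systems from textual evidence. arXiv:2603.10400, 2026.
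- Audibert, J.-Y., Bubeck, S., and Munos, R. Best arm identification in multi-armed bandits. In *Proc. COLT*, 2010.
- Beatson, A. and Adams, R. P. Efficient optimization of loops and limits with randomized telescoping sums. In *Proc. ICML*, 2019.
- Bogunovic, I. and Krause, A. Misspecified Gaussian process bandit optimization. In *Proc. NeurIPS*, 2021.
- Camilleri, R., Jamieson, K., and Katz-Samuels, J. High-dimensional experimental design and kernel bandits. In *Proc. ICML*, 2021.
- Chen, Z., Leong, A. W. L., Ong, S. Y., et al. Rethinking Bayesian optimization for co-optimizing LLM training configurations. arXiv:2602.08351, 2026.
- Dai, Z., Yu, H., Low, B. K. H., and Jaillet, P. Bayesian optimization meets Bayesian optimal stopping. In *Proc. ICML*, 2019.
- Donoho, D. L. Statistical estimation and optimal recovery. *Ann. Statistics*, 22(1), 1994.
- Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? In *Proc. ICLR*, 2020.
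- Fiegel, C., Gabillon, V., and Valko, M. Adaptive multi-fidelity optimization with fast learning rates. In *Proc. AISTATS*, 2020.
- Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.
- Iwazaki, S. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *Proc. NeurIPS*, 2025.
- Kandasamy, K., Dasarathy, G., Oliva, J. B., Schneider, J., and Póczos, B. Gaussian process bandit optimisation with multi-fidelity evaluations. In *Proc. NIPS*, 2016.
- Kandasamy, K., Dasarathy, G., Schneider, J., and Póczos, B. Multi-fidelity Bayesian optimisation with continuous approximations. In *Proc. ICML*, 2017.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. In *Proc. ICML*, 2020.
- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 18, 2017.
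- Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. Combinatorial algorithms for optimal design. In *Proc. COLT*, 2019.
- Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.
- Scarlett, J. Tight regret bounds for Bayesian optimization in one dimension. In *Proc. ICML*, 2018.
- Sen, R., Kandasamy, K., and Shakkottai, S. Multi-fidelity black-box optimization with hierarchical partitions. In *Proc. ICML*, 2018.
- Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010.
- Swersky, K., Snoek, J., and Adams, R. P. Freeze-thaw Bayesian optimization. arXiv:1406.3896, 2014.
- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D.-S. Optimal order simple regret for Gaussian process bandits. In *Proc. NeurIPS*, 2021.

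## A. Construction of the Designs

*Proof of Lemma 1.* (a) Let $r=\lfloor T/q\rfloor$ and $s_0^2=\sigma^2/r\le2q\sigma^2/T$. Choose $x_1,\dots,x_q$ successively to maximize the GP posterior variance $\sigma_{i-1}^2(\cdot)$ under noise variance $s_0^2$. One such observation is equivalent to $r$ observations with noise variance $\sigma^2$. The chain rule for mutual information therefore gives
$$\tfrac12\sum_{i=1}^q\log\big(1+\sigma_{i-1}^2(x_i)/s_0^2\big)\le\gamma_T .$$
If $\max_x\sigma_q^2(x)>s_0^2$, the left side would exceed $\frac q2\log2>q/3\ge\gamma_T$. Hence $\sigma_q^2(x)\le s_0^2$ for all $x$. The weights $w(x)$ of the posterior mean satisfy
$$\sigma_q^2(x)=\operatorname{Var}\Big(g(x)-\sum_iw_i(x)g(x_i)\Big)+s_0^2\|w(x)\|_2^2,$$
which gives both required inequalities.

(b) Let $r=\operatorname{rank}k$. Write $g(x)=\langle\theta,\phi(x)\rangle$, where the vectors $\phi(x)$ span $\mathbb R^r$. Choose $x_1,\dots,x_{2r}$ to maximize $\det V$, where $V=\sum_i\phi_i\phi_i^\top$ and $\phi_i=\phi(x_i)$.

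The numbers $\phi_i^\top V^{-1}\phi_i$ sum to $r$, so one of them is at most $1/2$. For that $i$, the matrix $V_-=V-\phi_i\phi_i^\top$ is positive definite, and the Sherman–Morrison formula gives $\phi_i^\top V_-^{-1}\phi_i\le1$. Replacing $x_i$ by any $x$ cannot increase the determinant. Therefore
$$\phi(x)^\top V^{-1}\phi(x)\le\phi(x)^\top V_-^{-1}\phi(x)\le\phi_i^\top V_-^{-1}\phi_i\le1 .$$
The weights $w_j(x)=\phi_j^\top V^{-1}\phi(x)$ reproduce $g(x)$ exactly and have squared norm $\phi(x)^\top V^{-1}\phi(x)$. Pad the design with points of zero weight to reach size $2m$. $\square$

## B. Construction of the Estimator

*Proof of Lemma 2.* Put $r_n=\lfloor B/n\rfloor$ and $D=\operatorname{diag}(\sqrt{r_n})\,\Gamma^{-1}$, so that $\|u\|_B=\|Du\|_2$. Let $Y_n$ be the sum of the observed $n$-th innovations divided by $\sqrt{r_n}$, with $Y_n=0$ if $r_n=0$. Given $f$, the vector $Y$ is Gaussian with mean $Df(x,\cdot)$ and has independent coordinates of variance at most $1$.

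Let $\mathcal F=\{t\mathbf 1-h:t\in\mathbb R,\ h\in\mathcal H\}$ and $\mathcal U=\mathcal F-\mathcal F$. Define
$$\psi(v)=\sup\{u_N:\ u\in\mathcal U,\ \|Du-v\|_2\le1\}.$$
This function is concave because $\mathcal U$ is convex, and $\psi(0)=\omega(B)$. It is never $+\infty$, since the constraint bounds $u_1$ and $|u_N-u_1|\le1$. It is nonnegative on the unit ball, where $u=0$ is feasible. Hence $\psi$ has a supergradient $\mathbf a$ at $0$.

For $u\in\mathcal U$, apply $\psi(v)\le\omega(B)+\langle\mathbf a,v\rangle$ at $v=Du-\mathbf a/\|\mathbf a\|_2$, or at $v=Du$ if $\mathbf a=0$. This gives
$$u_N-\langle\mathbf a,Du\rangle\le\omega(B)-\|\mathbf a\|_2 .$$
So the values $\varphi(N)-\langle\mathbf a,D\varphi\rangle$ for $\varphi\in\mathcal F$ lie in an interval of length $\omega(B)-\|\mathbf a\|_2\ge0$. Let $a_0$ be its midpoint and set $\mathrm{Est}(x,B)=a_0+\langle\mathbf a,Y\rangle$. The absolute bias is at most $(\omega(B)-\|\mathbf a\|_2)/2$, and the standard deviation is at most $\|\mathbf a\|_2$. Their sum is at most $\omega(B)$. $\square$

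## C. Proof of Theorems 1 and 2

### C.1. Regret Decomposition

Write $W=W(B,\Lambda)$ and $\varepsilon=\sqrt{\beta W/B}$. Since $B_J\le qB\le\Lambda$,
$$\omega(B_j)^2\le W/(2^jB)\qquad(0\le j\le J).\tag{6}$$
Define
$$\mu_j(x)=\sum_iw_i(x)\,\mathbb E[\mathrm{Est}(x_i,B_j)\mid f],\qquad\tilde g(x)=\sum_iw_i(x)g(x_i).$$
Then
$$\hat g-g=(\tilde g-g)+(\mu_J-\tilde g)+(\hat g_0-\mu_0)+\sum_{j=1}^J\big(\hat g_j-(\mu_j-\mu_{j-1})\big).\tag{7}$$
Since $\hat x$ maximizes $\hat g$, we have $\max g-g(\hat x)\le2\max_x|\hat g(x)-g(x)|$.

### C.2. Upper Bounds on the Error Terms

Fix $x$. We use the fact that a standard Gaussian exceeds $\sqrt\beta$ in absolute value with probability at most $e^{-\beta/2}$.

*Interpolation.* The design is deterministic, so $\tilde g(x)-g(x)$ is a centered Gaussian with variance at most $s^2$. Its absolute value is at most $\sqrt\beta s$, except with probability $e^{-\beta/2}$.

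The remaining three bounds hold conditionally on any $f$ satisfying Assumption 1b. They therefore allow any dependence between $g$ and the shortfalls.

*Residual bias.* We have $\|w(x)\|_1\le\sqrt q$ and $q<2^{J+1}\beta$. Lemma 2 and (6) give
$$|\mu_J(x)-\tilde g(x)|\le\sqrt q\,\omega(B_J)/2\le\varepsilon .$$

*Level 0.* The calls to Est are independent and Gaussian, and $\|w(x)\|_2\le1$. So $\hat g_0(x)-\mu_0(x)$ is a centered Gaussian with variance at most $\omega(B)^2\le W/B$. Its absolute value is at most $\varepsilon$, except with probability $e^{-\beta/2}$.

*Level $j\ge1$.* One sample $q\,w_i(x)Z$ has mean $\mu_j(x)-\mu_{j-1}(x)$. By Lemma 2 and the monotonicity of $\omega$, we have $\mathbb E[Z^2\mid i,f]\le4\omega(B_{j-1})^2$. The sample therefore has second moment at most $4q\,\omega(B_{j-1})^2$. By (6), a group average has variance at most
$$4\cdot2^j\beta\,\omega(B_{j-1})^2\le8\varepsilon^2 .$$
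By Chebyshev's inequality, it deviates from its mean by more than $9\varepsilon$ with probability at most $1/10$. The median can deviate by more than $9\varepsilon$ only if at least half of the groups do. This has probability at most $(4\cdot\frac1{10}\cdot\frac9{10})^{\beta/2}\le e^{-\beta/2}$.

### C.3. Putting Things Together: Proof of Theorem 1

We have $J\le\ell$ and $J+2\le\Lambda$. By a union bound, all bounds of Section C.2 hold for all $x$, except with probability $(J+2)|\mathcal X|e^{-\beta/2}\le\delta$. On this event, (7) gives
$$\max_x|\hat g(x)-g(x)|\le\sqrt\beta s+(9J+2)\varepsilon .$$
Substituting $9J+2\le11\ell$ and $B\ge\Lambda/(16\ell^2q)$ proves the regret bound. Lemma 1a then gives (5).

It remains to count the epochs. Since $\Lambda\ge2N$, we have $1+\log N\le\ell$. Level 0 costs at most $qB\ell$. For $1\le j\le J$, we have $\nu_j\le2q/(2^j\beta)$, so level $j$ costs at most $\beta\nu_j\cdot\frac32B_j\ell\le3qB\ell$. Including the final run, the total is at most
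$$(3J+1)qB\ell+N\le4\ell^2qB+N\le\Lambda.\qquad\square$$

### C.4. Proof of Theorem 2

The curves will imitate a copy of $g$ in which the value of the best setting has been resampled. This copy is close to $g$ at every other setting.

Fix an integer $B\in[C\ell^3\Lambda/m,\Lambda]$ attaining the maximum in $W$. Let $\omega=\omega(B)$, and choose $h,h'\in\mathcal H$ such that $v=\omega\mathbf 1-h+h'$ has $\|v\|_B\le1$. Put $\bar h=(h+h')/2$.

**The domain.** Take $K=\lceil8\Lambda/B\rceil$ blocks, each containing $\lceil8\Lambda/K\rceil$ settings. The total number $M$ of settings lies in $[8\Lambda,16\Lambda]$, so $\log M\le4\ell$. Since $K\le9\Lambda/B$, for large $C$ we have
$$p\triangleq\lfloor m/K\rfloor\ge\frac{mB}{18\Lambda}\ge\frac{C\ell^3}{18}.$$
Give each block its own $p$-dimensional coordinate subspace of $\mathbb R^m$. Within it, assign unit vectors $u_x$ to the settings of the block so that distinct vectors have inner product at most $\rho\triangleq4\sqrt{\ell/p}$ in absolute value. Such vectors exist: for normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $M(M-1)e^{-8\ell}<1$.

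Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Define $t$ by $\bar\Phi(t)=1/(16M)$. Then $t\ge2$ and $t^2\le2\log(8M)\le12\ell$. Taking $C=18\cdot288^2$ ensures that
$$\rho\le1/(6t^2).\tag{8}$$

**The law of $f$.** Let $\theta\sim\mathcal N(0,I_m)$ and $\zeta\sim\mathcal N(0,1)$ be independent. Set
$$z_x=\langle\theta,u_x\rangle,\qquad\alpha=\min\{1,\omega/(6t\rho)\},\qquad g(x)=\alpha z_x .$$
Thus $g$ is a centered GP of rank at most $m$ and variance at most $1$. For each setting $i$, define
$$\theta^i=\theta+(\zeta-z_i)u_i,\qquad z^i_x=\langle\theta^i,u_x\rangle .$$
The vector $\theta^i$ is standard Gaussian and independent of $z_i$. Moreover,
$$z_x-z_x^i=(z_i-z_i^i)\langle u_i,u_x\rangle.\tag{9}$$
Let $x^*$ be the almost surely unique maximizer of $g$. Let $\lambda_x$ be the number $\alpha(z_x-z_x^{x^*})/\omega$ clipped to $[-\frac12,\frac12]$, and define
$$f(x,\cdot)=g(x)\mathbf 1-(\tfrac12+\lambda_x)h-(\tfrac12-\lambda_x)h' .$$
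Assumption 1b holds by the convexity of $\mathcal H$.

**A hidden optimum.** Consider the event
$$E_i=\big\{t+1/t\le z_i\le t+2/t\big\}\cap\big\{\max_x|z_x^i|\le t\big\}.$$
On $E_i$, we have $|z_i-z_i^i|\le3t$. By (8) and (9), every $x\ne i$ satisfies
$$|z_x-z_x^i|\le3t\rho\le1/(2t).$$
Hence $x^*=i$, and $g(i)$ exceeds every other value of $g$ by at least $\alpha/(2t)$. In particular, the events $E_i$ are disjoint.

Since $3\alpha t\rho\le\omega/2$, no clipping occurs at any $x\ne i$. Thus, on $E_i$,
$$f(x,\cdot)=\alpha z_x^i\mathbf 1-\bar h+\lambda_xv\qquad(x\ne i),\tag{10}$$
and $\lambda_x=0$ outside the block of $i$.

**Change of measure.** Fix an algorithm. For $\vartheta\in\mathbb R^m$, let $P_\vartheta$ be the law of its interaction with the curves $\alpha\langle\vartheta,u_x\rangle\mathbf 1-\bar h$. Let $F_i$ be the event that it never starts a run at $i$ and spends at most $B$ epochs in the block of $i$.

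Any interaction starts at most $\Lambda\le M/8$ settings. It spends more than $B$ epochs in at most $\Lambda/B\le K/8$ blocks. Therefore
$$\sum_iP_\vartheta(F_i)\ge3M/4\qquad\text{for every }\vartheta.\tag{11}$$

Condition on a value of $(\theta^i,z_i)$ in $E_i$. This value determines $f$. Interrupt the algorithm just before any action that would violate $F_i$, and compare the interrupted interaction under $f$ with that under $P_{\theta^i}$.

By (10), the two differ only within the block of $i$. There, the mean of an $n$-th innovation differs by at most $\frac12|(\Gamma^{-1}v)_n|$, and at most $\lfloor B/n\rfloor$ such innovations are observed. By the chain rule, the Kullback–Leibler divergence is at most $\|v\|_B^2/8\le1/8$. Since $F_i$ is the event that no interruption occurs, Pinsker's inequality gives
$$\Pr(F_i\mid\theta^i,z_i)\ge P_{\theta^i}(F_i)-1/4\qquad\text{on }E_i.\tag{12}$$

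**Conclusion.** Since $\bar\Phi(t)\le\phi(t)/t$,
$$\pi_0\triangleq\Pr(t+1/t\le z_i\le t+2/t)\ge\frac{\phi(t+2/t)}t\ge\frac{e^{-3}}{16M}.$$
For $\vartheta\sim\mathcal N(0,I_m)$, the event $A=\{\max_x|\langle\vartheta,u_x\rangle|\le t\}$ has probability at least $1-2M\bar\Phi(t)=7/8$. Each $\theta^i$ has the law of $\vartheta$ and is independent of $z_i$. So (11) and (12) yield
$$\sum_i\Pr(E_i\cap F_i)\ge\pi_0\,\mathbb E\Big[\mathbb 1_A\sum_i\big(P_\vartheta(F_i)-\tfrac14\big)\Big]\ge\frac{e^{-3}}{16M}\cdot\frac78\cdot\frac M2>10^{-3}.$$
On $E_i\cap F_i$, the best setting is never tried. Since $f(x,n)\le g(x)$ always,
$$S_\Lambda\ge\frac\alpha{2t}=\min\Big\{\frac1{2t},\frac\omega{12t^2\rho}\Big\}\ge c\,\ell^{-3/2}\min\Big\{1,\sqrt{\frac{mB\omega^2}\Lambda}\Big\}=c\,\ell^{-3/2}R.\qquad\square$$

### C.5. Proof of Corollary 1

Apply Theorem 1 with the $(2m,0)$-design and budget $\Lambda'=\lceil C'\ell^5\Lambda\rceil$. We have $\log_2\Lambda'\le(7+\log_2C')\ell$. For a large absolute constant $C'$, the resulting parameter $B'$ is therefore at least $C\ell^3\Lambda/m\ge1$.

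For $\Lambda<b\le\Lambda'$, the monotonicity of $\omega$ gives $b\,\omega(b)^2/\Lambda'\le\omega(\Lambda)^2$. Hence
$$W(B',\Lambda')/\Lambda'\le W(C\ell^3\Lambda/m,\Lambda)/\Lambda .$$
This proves the claim when $R<1$. When $R=1$, use instead that the regret is at most $2\max_x|g(x)|$. This is at most $2\sqrt{2\log(|\mathcal X|/\delta)}$ with probability at least $1-\delta$. $\square$

## D. Details for Section 5

### D.1. Proof of Proposition 1

In row 5, (4) gives $W\le2(1+\log N)$. Since $\Gamma^{-1}\mathbf 1=(1,0,\dots,0)^\top$, taking $h=h'$ gives $W\ge1$.

In rows 1–4, write $u=t\mathbf 1-h+h'$ with $t>0$. The constraint in (3) at budget $b$ reads $\sum_n\lfloor b/n\rfloor u_n^2\le\sigma^2$.

*Upper bounds.* Row 1 follows from (4).

In row 2, $|u_n-u_{n+1}|\le1/N$ and $u_N=t$. So at least $N\min\{t/2,1\}$ coordinates of $u$ are at least $t/2$. For $b\ge N$, each has weight at least $b/(2N)$. Thus $bt^2\min\{t/2,1\}\le8\sigma^2$, which gives $bt^2=O(b^{1/3})$. Combine this with (4).

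In rows 3 and 4, let $n_0=\min\{b,N\}$. The epochs in $(n_0/2,n_0]$ have total weight at least $b/4$, so one of them has $|u_n|\le2\sigma/\sqrt b$. Since $t\le u_n+n^{-a}$,
$$b\,\omega(b)^2\le8\sigma^2+2\cdot4^a\,b\min\{b,N\}^{-2a}.$$
Use this bound for $b<N$, and the smaller of this bound and (4) for $b\ge N$. Maximizing over $b\in[B,\Lambda]$ gives both rows.

*Lower bounds.* Take $h'=0$, and take $b=\Lambda$ in rows 1–3.

For rows 1 and 3, let $h(n)=t$ for $n<N$. Only $u_N$ is nonzero. So $t=\min\{1,\sigma\sqrt{N/\Lambda}\}$ is feasible in row 1, and $t=\min\{N^{-a},\sigma\sqrt{N/\Lambda}\}$ is feasible in row 3. In row 3, the choice $h=0$ also permits $t^2=\sigma^2/(\Lambda(1+\log N))$.

For row 2, let $h(n)=\min\{t,(N-n)/N\}$ with $t\le1/2$. At most $tN+1$ coordinates of $u$ are nonzero. Each is at most $t$ and has weight at most $2\Lambda/N$. The constraint holds if $2\Lambda t^3+2\Lambda t^2/N\le\sigma^2$, which permits $t$ of order $\min\{\Lambda^{-1/3},\sqrt{N/\Lambda}\}$.

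For row 4, take $b\in\{B,N-1\}$, $t=b^{-a}$ and $h(n)=t\,\mathbb 1_{n\le b}$. Then $\|u\|_b=0$, so $b\,\omega(b)^2\ge b^{1-2a}$. $\square$

### D.2. Proof of Proposition 2

Start with $Q_0=[0,1]^d$. In round $j=0,\dots,\lceil\ell\rceil$, call $\mathrm{Est}(\cdot,B)$ at the $(G+1)^d$ points of the regular grid on $Q_j$. Let $\hat x_j$ be the grid point with the largest estimate. Let $Q_{j+1}\subseteq[0,1]^d$ be a cube of side $2^{-j-1}$ containing all points of the domain within sup-distance $2^{-j-2}$ of $\hat x_j$. At the end, train the point $\hat x$ with the largest estimate overall for $N$ epochs. The total cost is at most $3\ell^2(G+1)^dB+N\le\Lambda$.

There are at most $\Lambda$ calls, each using fresh runs. By Lemma 2 and a union bound, with probability at least $1-\delta$ every estimate has error at most
$$\eta\triangleq\big(1+\sqrt{2\log(\Lambda/\delta)}\big)\,\omega(B).$$
Work on this event. Multilinear interpolation of $g$ on the grid of round $j$ has error at most
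$$\frac{dA_14^{-j}}{8G^2}\le\Delta_j\triangleq\frac{A_04^{-j}}{32},$$
and the interpolant is maximized at a grid point. So if $x^*\in Q_j$, both $g(\hat x_j)$ and $g(\hat x)$ are at least $g(x^*)-\Delta_j-2\eta$. If also $\Delta_j\ge2\eta$, quadratic growth gives $\|\hat x_j-x^*\|_2\le2^{-j-2}$, and hence $x^*\in Q_{j+1}$.

By induction, $x^*\in Q_j$ in the first round with $\Delta_j<2\eta$, or in the last round if there is no such round. In either case, $g(x^*)-g(\hat x)\le4\eta+A_0/\Lambda^2$. $\square$
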